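\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cDc}{\mathcal{D}^c}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}
\title{Similarity in Place of Sparsity: Generic Identifiability of Dense Networks with Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
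\maketitle

\begin{abstract}
We determine how many hidden nodes joint network inference can tolerate when \emph{similarity} is the only structural prior. Consider $K$ weighted networks that differ only among $r$ nodes, each carrying a stationary process with its own unknown filter. The exact covariances are known at $O$ nodes, and $H$ nodes are hidden. For generic edge weights and generic filters of unrestricted order, the threshold for identifying the observed subnetworks up to scale is $H=(K-1)O/2$, within an additive error of order $K^3r$. This holds if there is at least one change and all changes are between observed nodes. It also holds for changes anywhere if $K\geq3$ and the networks are pairwise distinct. In contrast, identical networks are unidentifiable once $O,H\geq3$. If the hidden connections are unrelated across networks, then for large $O$ identifiability fails with about $K$ times fewer hidden nodes. The results concern identifiability and do not provide an efficient algorithm.
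\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} networks of interest cannot be measured directly and must be learned from signals at their nodes. Graph signal processing (GSP) offers several models for this task \cite{mateos}. One of the least restrictive is \emph{graph stationarity}, under which the covariance of the signals is an unknown polynomial of the graph \cite{marques,segarra}.

Two features of real data shape the problem. First, we often face several related networks, such as one system under different conditions, and wish to learn them \emph{jointly} \cite{danaher,navarro22}. Second, some nodes are never measured, yet they influence those that are \cite{cpw,buciulea}. Navarro, Rey, Buciulea, Marques, and Segarra \cite{source}, extending \cite{rey}, treat both features at once. They assume that the networks are sparse and similar and that hidden nodes are few. Their central thesis is that similarity should also be exploited among the \emph{hidden} connections. They give conditions for the exactness of a convex relaxation and bound its error. The bounds contain a term for the hidden nodes that is not shown to vanish, so they leave open whether the data determine the networks at all.

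We answer this question for networks with generic weights, and we find that neither sparsity nor a small hidden set is needed. With $O$ observed nodes, $K$ similar networks tolerate about $(K-1)O/2$ hidden nodes and no more. Every additional network thus pays for another $O/2$ hidden nodes, and for $K\geq4$ most of the nodes may be hidden. The differences between the networks are essential. One changed edge between observed nodes is enough, whereas identical networks cannot be identified.

\vspace{1mm}\noindent{\bf Related work and contributions.}
Identifiability of a fully observed graph from its eigenvectors is studied in \cite{segarra,decastro}. With hidden nodes, the guarantees of \cite{cpw} concern a sparse inverse covariance and hence a known filter. The methods of \cite{buciulea,rey,source} allow unknown filters and rely on a commutator of low rank.

The closest mathematical results correspond to \emph{identical} networks. The full covariances then commute with each other, and completing them is a tensor decomposition problem. Koiran \cite{koiran} proves generic uniqueness, with an efficient algorithm, for three or more matrices and $H\leq O/3$. Abo and Brambilla \cite{abo} show that the relevant tensor varieties have the expected dimension up to a rank of about $(K+1)O/2$, which is the origin of our constant. Such results cannot recover the eigenvalues of the network. Nor do they apply once an edge changes, because the covariances then cease to share eigenvectors. We borrow the use of commutators to test tensors from Strassen \cite{strassen} and a lifting argument from Connelly \cite{connelly}. That local identifiability with some slack can imply global identifiability is known for tensor decompositions \cite{casarotti}, by a different argument.

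Our contributions are the following.
\begin{itemize}
\item We prove generic identifiability up to $H\approx(K-1)O/2$, with unknown filters, unknown $H$, and unknown locations of the changes. The changes may involve hidden nodes if there are at least three networks, all distinct.
\item We prove a matching impossibility result for all estimators.
\item We quantify the thesis of \cite{source}. Without similarity of the hidden connections, identification is impossible beyond $H\approx(K-1)O/(2K)$.
\end{itemize}

Section~\ref{S:gsp} fixes notation and Section~\ref{S:problem} states the problem. Section~\ref{S:method} formulates it as a completion problem. Section~\ref{S:theory} presents the results, and Section~\ref{S:conclusion} lists what remains open. The proofs are in the appendices.

\section{Fundamentals of GSP}\label{S:gsp}
\noindent{\bf Notation.}
We write $[M]_{\cA,\cB}$ for a submatrix, $[M]_\cA$ for a principal submatrix, and $[x]_\cA$ for a subvector. The vectors supported on $\cA$ form the space $\R^\cA$, and $e_i$ is a coordinate vector. We set $[A,B]=AB-BA$ and $x\wedge y=xy^\top-yx^\top$. The entrywise product is $\circ$. Real numbers are \emph{generic} if they are algebraically independent over $\mathbb Q$. Numbers drawn from a joint density are generic with probability one.

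\vspace{1mm}\noindent{\bf Graph stationarity.}
An undirected network on $N$ nodes is represented by its adjacency matrix $S$, a real symmetric matrix with zero diagonal. A random signal is stationary on $S$ if its covariance is $C=f(S)$ for a polynomial $f$, whose degree may be taken below $N$. We call $f$ the filter. The derivative of $f$ at $S$ in the direction $M$ is denoted by $Df(S)[M]$. If $S$ has distinct eigenvalues $\lambda_a$, then in its eigenbasis
\begin{equation}\label{e:loewner}
(Df(S)[M])_{ab}=\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b}M_{ab},\quad a\neq b.
\end{equation}

\section{Inference of similar graphs with latent variables}\label{S:problem}
The node set $\cV$ consists of an observed set $\cO$ of size $O$ and a hidden set $\cH$ of size $H$, and $N=O+H$. A \emph{model} specifies $H$, a set $\cD\subseteq\cV$ of nodes among which edges may change, and a pattern $\cP$ of changes. The pattern is a linear space of $K$-tuples of adjacency matrices on $\cD$, defined by equations with rational coefficients. For example, it may require an edge to be absent from some networks or to have equal weights in others. Edge insertion, deletion, rewiring, and reweighting are all included.

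\medskip\noindent{\bf Problem 1} \emph{Given $[C_1]_\cO,\dots,[C_K]_\cO$, recover $[S_1]_\cO,\dots,[S_K]_\cO$ up to a common scale, assuming that:\\
(AS1) $C_k=f_k(S_k)$ for unknown polynomials $f_k$ of degree below $N$;\\
(AS2) for an unknown model with $|\cD|\leq r$, the adjacency matrices $S_k$ agree outside $\cD\times\cD$, and $([S_k]_\cD)_{k=1}^K\in\cP$; and\\
(AS3) the free edge weights and the filter coefficients are generic.}
\medskip

The parameters $\theta=(S_k,f_k)_{k=1}^K$ of a model form a vector space, and the data are given by the polynomial map
\[
\Phi(\theta)=([f_k(S_k)]_\cO)_{k=1}^K .
\]
The scale cannot be recovered because the filters absorb it. Positive definiteness of the covariances and positivity of the free weights are open conditions, so our results remain valid if they are imposed. By \textit{(AS3)}, every pair of distinct nodes outside $\cD\times\cD$ is an edge. The networks are therefore dense, and sparsity is of no help.

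\section{Joint graph learning as a completion problem}\label{S:method}
The observed block of $[C_k,S_k]=0$ reads
\[
\big[[C_k]_\cO,[S_k]_\cO\big]=P_k^\top-P_k,
\]
where $P_k=[C_k]_{\cO,\cH}[S_k]_{\cH,\cO}$. The methods of \cite{buciulea,source} replace $P_k$ by a free matrix that has low rank or few nonzero columns. For dense networks only the rank bound remains. It is vacuous for $H\geq O/2$, since every skew-symmetric matrix then has the above form.

We instead ask for a completion of the networks themselves. Rotations of the hidden coordinates do not affect the data. Modulo these rotations, the networks have about $O^2/2+OH$ parameters, while the data have about $KO^2/2$ entries. This suggests the threshold
\[
H^*=\frac{K-1}{2}\,O.
\]
The count is only a guide, as identical networks satisfy it too.

When $H$ is known and the hidden connections are common to all networks, the natural completion is the one with the fewest changes:
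\begin{align}
\min_{\{S_k,f_k\}}\ &\textstyle\sum_{k=2}^K\|S_k-S_1\|_0 \label{e:l0}\\
\text{s.t. }\ &[f_k(S_k)]_\cO=[C_k]_\cO,\quad S_k=S_k^\top,\quad \mathrm{diag}(S_k)=0,\nonumber\\
&S_k-S_1\text{ is supported on }\cO\times\cO.\nonumber
\end{align}
No term of \eqref{e:l0} promotes sparsity of the individual networks.

\section{Theoretical results}\label{S:theory}
Throughout, $c$ is a sufficiently large absolute constant, $r\geq2$, and $K\geq2$ unless stated otherwise.

\subsection{Identifiability below the threshold}
\begin{theorem}\label{T:main}
Let $\theta$ and $\theta'$ be generic parameters of two models on the same observed nodes, with $|\cD|,|\cD'|\leq r$ and
\[
H,H'\leq H^*-cK^3r .
\]
Suppose that one of the following conditions is satisfied by both:
\begin{enumerate}
\item the changes are confined to observed nodes, that is, $\cD,\cD'\subseteq\cO$, and the $K$ networks are not all equal; or
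\item $K\geq3$ and the $K$ networks are pairwise distinct.
\end{enumerate}
If $\theta$ and $\theta'$ have the same observed covariances, then $H=H'$ and
\begin{equation}\label{e:equiv}
S_k'=\alpha QS_kQ^\top,\qquad C_k'=QC_kQ^\top
\end{equation}
for all $k$, where $\alpha\neq0$ and $Q$ is an orthogonal matrix that fixes every observed coordinate. In particular, $[S_k']_\cO=\alpha[S_k]_\cO$.
\end{theorem}

Each parameter is generic on its own, and no independence between $\theta$ and $\theta'$ is assumed. Thus, after a null set is removed from each model, the data determine the observed subnetworks across all these models at once. They also determine the hidden part up to the unavoidable rotation.

The proof is in Appendices~\ref{A:aux}--\ref{A:main}, and we outline it here. We first prove local identifiability by letting the differences between the networks tend to zero. In this limit the eigenvectors are shared, and the eigenvalues are visible in the first-order effect of the changes. To pass to a global statement, we set aside a few observed nodes and rotate one of them into the hidden space. A competing explanation must follow this motion by a rotation of its own. Hence the two explanations agree on all but a few hidden directions. Under condition 2), one network is then redundant, and varying its filter exposes its eigenvectors.

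If $K=2$ and the changes involve hidden nodes, we obtain only local identifiability (Step 1 of Appendix~\ref{A:main}). If the changes are between observed nodes, parsimony can replace the genericity of the competitor.

\begin{corollary}\label{C:l0}
Let the differences $S_k-S_1$ be supported on prescribed sets of pairs of observed nodes, whose sizes add up to $s\geq1$. Let $S_1$, these differences, and the filters be jointly generic. If $H\leq H^*-2cK^3s$, then every minimizer of \eqref{e:l0} is related to the true networks by \eqref{e:equiv}.
\end{corollary}

The proof is in Appendix~\ref{A:cor}. For fixed $K$, the number of changes may be any $o(O)$ without affecting the leading term.

\subsection{Limits of joint inference}
We call a model \emph{unidentifiable} if every Borel estimator based on the exact observed covariances fails to return the line spanned by $[S_1]_\cO$ for almost every $\theta$. The estimator may depend on the model.

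\begin{theorem}\label{T:converse}
The following are unidentifiable.
\begin{enumerate}
\item Every model with $|\cD|\leq r$, if $O\geq cKr$ and $H\geq H^*+cKr$.
\item Every variant of a model with $\cD\subseteq\cO$ and $|\cD|\leq r$ in which the edges incident to hidden nodes are free in each network separately, if $O\geq cKr$ and $H\geq H^*/K+cr$.
\item The model of $K\geq1$ identical networks with free weights, if $O\geq3$ and $H\geq3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{A:converse}. Theorem~\ref{T:main} and part 1) locate the threshold in a window whose width does not depend on $O$. Part 2) shows that tying the hidden connections multiplies the tolerable number of hidden nodes by at least $K$, asymptotically in $O$. Part 3) explains why a change is needed. Identical networks can be replaced by a polynomial of themselves, whereas a nonlinear polynomial spreads a local change over the whole network.

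\section{Conclusion}\label{S:conclusion}
Under either condition of Theorem~\ref{T:main}, similarity alone identifies generically weighted networks with up to about $(K-1)O/2$ hidden nodes, and this is optimal. Our analysis uses exact covariances and does not cover special parameters such as binary weights or filters of low order. It gives no sample complexity, and \eqref{e:l0} is not known to be tractable. These questions remain open, as does global identifiability for two networks whose changes involve hidden nodes.

\appendices
\section{Auxiliary lemmas}\label{A:aux}
We use two standard facts. A matrix whose entries are polynomials with rational coefficients attains its largest rank at, and near, every generic point. A symmetric matrix with zero trace is orthogonally similar to one with zero diagonal \cite{horn}.

\begin{lemma}\label{L:lift}
If $\theta,\theta'$ are generic and $\Phi(\theta)=\Phi'(\theta')$, then near these points $\Phi$ and $\Phi'$ are submersions into the same manifold.
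\end{lemma}
\begin{proof}
We argue as in \cite{connelly}. A polynomial with rational coefficients vanishes at $\Phi(\theta)$ if and only if it vanishes on the image of $\Phi$, and likewise for $\Phi'$. The two images thus have the same Zariski closure $\cX$. The common point lies on no proper subvariety defined over $\mathbb Q$, so it is smooth. Both Jacobians have rank $\dim\cX$.
\end{proof}

Consequently, starting from any nearby pair with equal data, a short smooth path in either model can be \emph{lifted} to a path with the same data in the other.

For $m\geq3$, fix $m$ pairwise linearly independent vectors in $\mathbb Q^2$ that have nonzero entries and sum to zero. A \emph{cell} is an index set $\cB$ with $2\leq|\cB|\leq m$. Its members $a$ carry distinct vectors $u_a$ from this list, and vectors $\bff_a=(f_{ka})_{k=0}^{m-1}$ with $f_{0a}=1$. Put $F_k=\mathrm{diag}(f_{ka})_a$ and
\[
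\cR_\cB=\{(u_a^\top y)_{a\in\cB}:y\in\R^2\}\subseteq\R^\cB .
\]

\begin{lemma}\label{L:cells}
Let $\cB,\cB'$ be disjoint cells whose entries $f_{ka}$, $k\geq1$, are generic. Let $\Theta$ be skew-symmetric. If $x^\top[F_k,\Theta]y=0$ for all $k$, $x\in\cR_\cB$, and $y\in\cR_{\cB'}$, then $[\Theta x]_{\cB'}=0$ and $[\Theta y]_\cB=0$ for all such $x,y$.
\end{lemma}
\begin{proof}
Let $t_a$ be the slope of $u_a$. Take bases $x^1,x^2$ and $y^1,y^2$ of the two spaces with $x^2_a=t_ax^1_a$ and $y^2_a=t_ay^1_a$. Define $m\times m$ matrices by $A\bff_a=t_a\bff_a$ on $\cB$ and $A'\bff_a=t_a\bff_a$ on $\cB'$, completing smaller cells generically. Set
\[
p_j=\sum_{a\in\cB}x^1_a(\Theta y^j)_a\bff_a,\qquad
p_i'=\sum_{a\in\cB'}y^1_a(\Theta x^i)_a\bff_a .
\]
The hypothesis says that $A^{i-1}p_j+(A')^{j-1}p_i'=0$ for $i,j\in\{1,2\}$. Hence $p_1'=-p_1$, $p_2'=-Ap_1$, $p_2=A'p_1$, and $[A,A']p_1=0$.

The matrices $A,A'$ are generic conjugates of $\mathrm{diag}(t_a)$, so one example shows that $[A,A']$ is invertible. Take $A$ diagonal and $A'$ the companion matrix of $\prod_a(t-t_a)$. The determinant of $[A,A']$ is, up to sign, the product of its subdiagonal and upper right entries, which are nonzero. Thus all $p_j$ and $p_i'$ vanish. The claim follows because the $\bff_a$ within a cell are independent.
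\end{proof}

\begin{lemma}\label{L:poles}
There is an absolute constant $q_0\geq4$ with the following property. Let $\cI,\cJ$ be disjoint sets of size $q_0$ that carry generic triples $(\lambda_a,\mu_a,\nu_a)$. Suppose that real numbers $\alpha_a,\beta_a,\gamma_a,g_a$ satisfy
\begin{equation}\label{e:poles}
\frac{\gamma_a+\gamma_b}{\nu_a-\nu_b}-\frac{\beta_a+\beta_b}{\mu_a-\mu_b}
=\frac{\alpha_a+\alpha_b}{\lambda_a-\lambda_b}-\frac{g_a-g_b}{(\lambda_a-\lambda_b)^2}
\end{equation}
for all $(a,b)\in\cI\times\cJ$. Then each fraction on the left is constant on $\cI\times\cJ$. Moreover, $g_a=g(\lambda_a)$ on $\cI\cup\cJ$ for a polynomial $g$ of degree at most two.
\end{lemma}
\begin{proof}
The coefficients of the four unknowns at $a$ are linearly independent functions of the triple at $b$. Hence the values at four points of either set determine those at each point of the other, by Cramer's rule. For sets of size $n\geq4$, restriction from size $n+1$ to size $n$ is therefore injective on solutions. The dimension of the solution space is nonincreasing in $n$, and we choose $q_0$ so that it is the same for $q_0$ and $q_0+1$.

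Every solution then extends to any further pair of generic triples $\xi=(\lambda,\mu,\nu)$ and $\tilde\xi=(\tilde\lambda,\tilde\mu,\tilde\nu)$. Cramer's rule gives rational functions $\alpha,\beta,\gamma,g$ of $\xi$ and $\tilde\alpha,\tilde\beta,\tilde\gamma,\tilde g$ of $\tilde\xi$. They interpolate the given values and satisfy \eqref{e:poles} identically.

Only one term can have a pole along $\mu=\tilde\mu$, so $\beta(\xi)+\tilde\beta(\tilde\xi)$ vanishes there. Thus $\beta$ depends only on $\mu$, and $\tilde\beta$ only on $\tilde\mu$. The same argument applies to $\gamma,\tilde\gamma$. The double pole along $\lambda=\tilde\lambda$ shows that $g$ and $\tilde g$ are the same function of one variable. The simple pole then shows that $\alpha$ depends only on $\lambda$, and $\tilde\alpha$ only on $\tilde\lambda$.

The two fractions on the left of \eqref{e:poles} and its right side now involve disjoint variables, so all three are constant. For some $\kappa$, therefore,
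\[
g(\lambda)-g(\tilde\lambda)=(\lambda-\tilde\lambda)\big(\alpha(\lambda)+\tilde\alpha(\tilde\lambda)\big)-\kappa(\lambda-\tilde\lambda)^2 .
\]
The mixed second derivative shows that $\alpha$ and $\tilde\alpha$ are affine. Hence $\deg g\leq2$.
\end{proof}

\section{Local identifiability}\label{A:local}
Put $C_0=I$ and $\cDc=\cV\setminus\cD$. Let $\cL$ be the space of symmetric matrices $L$ with $[L]_{\cDc}=0$. A \emph{variation} is a tuple of symmetric matrices $(\dot S_k,\dot C_k)_{k=1}^K$ with $[\dot S_k,C_k]+[S_k,\dot C_k]=0$. When $S_k$ has simple spectrum, this means that $\dot C_k-Df_k(S_k)[\dot S_k]$ is a polynomial in $S_k$.

\begin{lemma}\label{L:local}
There is an absolute constant $c_0$ with the following property. Consider a model with $|\cD|=d$ whose networks are not all equal, and a set $\cA\subseteq\cDc$ with
\begin{equation}\label{e:size}
|\cA|\geq\frac{2N}{K+1}+c_0K^2d .
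\end{equation}
The statements below hold at every generic $\theta$, and (a) and (b) also hold nearby.

(a) Each $S_k$ and $C_k$, $k\geq1$, has simple spectrum, and $[S_k]_{\cA,\cD}$ and $[C_k]_{\cA,\cD}$ have rank $d$. The map $z\mapsto([C_kz]_\cA)_{k=0}^K$ is injective.

(b) Every variation with $\dot S_k-\dot S_1\in\cL$ and $[\dot C_k]_\cA=0$ for all $k$ has the form
\[
\dot S_k=[S_k,\Theta+J_k]+g(S_k),\qquad \dot C_k=[C_k,\Theta+J_k].
\]
Here $\Theta$ and $J_k$ are skew-symmetric, $\Theta\R^\cA=0$, $J_k$ is supported on $\cD\times\cD$, $J_1=0$, and $\deg g\leq2$. If all $\dot S_k-\dot S_1$ are supported on $\cD\times\cD$, then $J_k=0$ and $\deg g\leq1$.

(c) Let $M$ be symmetric and supported on $\cD\times\cD$, and let $h$ be a polynomial. If $[Df_k(S_k)[M]+h(S_k)]_{\cDc}$ has rank at most one, then $M=0$ and $h(S_k)$ has rank at most one.
\end{lemma}

\begin{proof}
The two rank statements in (a) hold because the entries of $[S_k]_{\cA,\cD}$ are free and $f_k(\lambda)=\lambda$ is allowed. The last sentence of (b) follows from the rest of (b). Indeed, if $g_2$ is the quadratic coefficient of $g$, then
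\[
[\dot S_k-\dot S_1]_{\cA,\cD}=[S_k]_{\cA,\cD}\,[J_k+g_2(S_k-S_1)]_\cD .
\]
If this vanishes, so do the skew-symmetric and symmetric parts of the last factor. The remaining parts of (a) and (b) are maximal rank conditions, so it suffices to verify them at one parameter.

\vspace{1mm}\noindent\emph{Step 1: Degeneration.}
Fix $(G_k)\in\cP$, padded with zeros, such that the matrices $\Gamma_k=G_k-G_1$ are not all zero. Let $S$ be symmetric with simple spectrum and $[S]_\cD=0$, and put $S_k=S+\epsilon G_k$. For small $\epsilon\neq0$, the variations with $\dot S_k-\dot S_1\in\cL$ are parametrized bijectively by
\begin{align*}
\dot S_k&=[S_k,\Theta]+\epsilon^{-1}g(S_k)+Y_k,\\
\dot C_k&=[C_k,\Theta]+Df_k(S_k)[Y_k]+h_k(S_k),\\
Y_k&=L_k-\epsilon^{-1}\big(g(S_k)-g(S_1)\big).
\end{align*}
Here $\Theta$ is skew-symmetric, $g$ and $h_k$ have degree below $N$, $L_k\in\cL$, and $L_1=0$.

The linear system $[\dot C_k]_\cA=0$ in these unknowns is polynomial in $\epsilon$. At $\epsilon=0$ we have $Y_k=L_k-Dg(S)[\Gamma_k]$. Its \emph{trivial} solutions are those with $\Theta\R^\cA=0$, $\deg g\leq2$, $h_k=0$, and $Y_k=[S_k,J_k]$ for $J_k$ as in (b). They form a space of the same dimension for all small $\epsilon$, including zero.

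Call $(S,f_1,\dots,f_K)$ \emph{good} for $\cA$ if, at $\epsilon=0$, the spectra are simple, the map in (a) is injective, and all solutions are trivial. By semicontinuity of rank, it suffices to find a good tuple in which $S$ has zero diagonal. We ignore the diagonal until Step 6.

\vspace{1mm}\noindent\emph{Step 2: Construction.}
We work in the eigenbasis of $S$, whose indices we call frequencies, and choose the position of the nodes relative to it. Let $m=K+1$ and $q=\max\{2q_0,m(m+1)\}+2$. Divide the frequencies into $d$ \emph{classes}. Class $i$ contains a set $\cI_i$ of at least $q$ \emph{probes}, with at most $dq+K$ probes in total. The other frequencies lie in the first class and are divided into cells of size $m$.

Identify $\R^\cD$ isometrically with the span of the class indicators. The matrices supported on $\cD\times\cD$ become those that are constant on each pair of classes. The elements of $\cL$ take the form
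\begin{equation}\label{e:additive}
(L_k)_{ab}=z_{ka}(j)+z_{kb}(i)
\end{equation}
for $a$ in class $i$ and $b$ in class $j$. A nonzero $[\Gamma_k]_\cD$ is not a multiple of the identity. We may thus choose the identification so that some $\Gamma_k$ has no zero entry in the eigenbasis.

Choose the eigenvalues $\lambda_a$ and the values $f_{ka}=f_k(\lambda_a)$ generically over the entries of all $\Gamma_k$, subject to one constraint per class: its eigenvalues sum to zero. Then $[S]_\cD=0$ and $\mathrm{tr}\,S=0$. Any set of frequencies that omits a probe from each class carries generic data.

Let $\cR_0$ be the space of vectors supported on the probes with zero sum on each class. For $t=1,\dots,m$, let $w_t$ be the indicator of the $t$-th members of the cells, corrected at a probe to have zero sum. Let $\cR$ be the span of $\cR_0$, all $\cR_\cB$, and all $w_t$. It is orthogonal to $\R^\cD$, and by \eqref{e:size},
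\[
\dim\cR\leq dq+K+2N/m+m<|\cA| .
\]
Identify $\cR$ with $\R^{\cA_0}$ for some $\cA_0\subsetneq\cA$. We show that the tuple is good for $\cA_0$. Consider a solution at $\epsilon=0$, so that each $\dot C_k$ vanishes on $\cR\times\cR$. Write $g_a=g(\lambda_a)$. For $a\neq b$, \eqref{e:loewner} gives
\begin{equation}\label{e:entry}
\frac{(\dot C_k)_{ab}}{f_{ka}-f_{kb}}=\Theta_{ab}+\frac{(L_k)_{ab}}{\lambda_a-\lambda_b}-\frac{(\Gamma_k)_{ab}(g_a-g_b)}{(\lambda_a-\lambda_b)^2}.
\end{equation}

\vspace{1mm}\noindent\emph{Step 3: Pairs of probes.}
Since $\dot C_k$ vanishes on $\cR_0\times\cR_0$, its entries on $\cI_i\times\cI_j$ are a function of $a$ plus a function of $b$. Subtracting \eqref{e:entry} for the first network from \eqref{e:entry} for the $k$-th therefore gives an equation of the form \eqref{e:poles}. Apply Lemma~\ref{L:poles} to all pairs of disjoint $q_0$-subsets of $\cI_i$ and $\cI_j$. Any two such pairs are linked by exchanging one element at a time.

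It follows that $g$ agrees on all probes with one polynomial of degree at most two. Also, for each $k$, the left side of \eqref{e:entry} is constant over distinct probes in each pair of classes. These constants are skew-symmetric in $(i,j)$. After subtracting a trivial solution, we may assume that
\[
g_a=0,\qquad\Theta_{ab}=0,\qquad(L_k)_{ab}=0
\]
for all distinct probes $a,b$. Then $z_{ka}(j)$ is constant on $\cI_i$, and the constants are skew-symmetric in $(i,j)$. Subtracting them throughout each class leaves \eqref{e:additive} unchanged. We may thus assume that $z_{ka}(j)=0$ for every probe $a$.

\vspace{1mm}\noindent\emph{Step 4: A cell and the probes.}
Fix a cell $\cB$ and a class $j$. For $a\in\cB$ and $b\in\cI_j$, define $z_a=(z_{ka}(j))_k$ and $\gamma=((\Gamma_k)_{ab})_k$ in $\R^m$, with zero entries at $k=0,1$. Note that $\gamma\neq0$. For $\bff\in\{1\}\times\R^K$, put
\[
T(\lambda,\bff)=\sum_{a\in\cB}\Big[(\bff_a-\bff)\circ\Big(\frac{z_a}{\lambda_a-\lambda}-\frac{g_a\gamma}{(\lambda_a-\lambda)^2}\Big)\Big]\otimes u_a .
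\]
By \eqref{e:entry} and the vanishing on $\cR_\cB\times\cR_0$, there is $\zeta\in\R^m\otimes\R^2$ such that
\begin{equation}\label{e:probe}
\sum_{a\in\cB}\Theta_{ab}(\bff_a-\bff_b)\otimes u_a+T(\lambda_b,\bff_b)=\zeta
\end{equation}
for all $b\in\cI_j$.

Let $\cZ=\mathrm{span}\{\bff_a\otimes u_a:a\in\cB\}$ and $\cZ(\bff)=\cZ+\bff\otimes\R^2$. We consider only $\bff=\sum_a\beta_a\bff_a$ with all $\beta_a\neq0$. Identify the quotient by $\cZ$ with $\R^\cB$ through $\bff_a\otimes y\mapsto\det(u_a,y)e_a$. Then $\bff\otimes y$ maps to $(\beta_a\det(u_a,y))_a$, which has at most one zero entry if $y\neq0$. This yields three facts.
\begin{enumerate}
\item[(i)] If $\bff\otimes y\in\cZ$, then $y=0$.
\item[(ii)] If $v\otimes u_a\in\cZ(\bff)$, then $v\in\mathrm{span}\{\bff_a,\bff\}$. Indeed, coordinate $a$ forces $y=\kappa u_a$. The other coordinates then show that $v-\kappa\bff$ is a multiple of $\bff_a$.
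\item[(iii)] $\bigcap_\bff\cZ(\bff)=\cZ$. Indeed, if $\eta$ is the image of a common element, then $(\eta_a/\beta_a)_a$ has the form $(\det(u_a,y))_a$ for almost all $\beta$. Changing one $\beta_a$ shows that $\eta_ae_a$ has this form too. Since $m\geq3$, we get $\eta_a=0$.
\end{enumerate}

By \eqref{e:probe}, every probe in $\cI_j$ satisfies
\begin{equation}\label{e:member}
\zeta-T(\lambda,\bff)\in\cZ(\bff).
\end{equation}
This is a linear condition on the $m(m+1)$ unknowns in $\zeta$, $z_a$, and $g_a$. Impose it one probe at a time. One of the first $m(m+1)+1$ probes leaves the solution space unchanged. Its data are generic over the field that defines this space, so \eqref{e:member} holds identically in $(\lambda,\bff)$.

Each partial fraction coefficient in $\lambda$ therefore lies in $\cZ(\bff)$. Let $\eta$ be $z_a$ or $g_a\gamma$. By (ii), $(\bff_a-\bff)\circ\eta$ lies in $\mathrm{span}\{\bff_a,\bff\}$. Its zeroth entry vanishes, so it is a multiple of $\bff_a-\bff$. Hence $\eta_1=\dots=\eta_K$, and $\eta_1=0$. Thus $z_a=0$ and $g_a=0$. By (iii), $\zeta\in\cZ$. Finally, \eqref{e:probe} and (i) show that $\sum_a\Theta_{ab}u_a=0$ and that $\Theta_{ab}$ does not depend on $b\in\cI_j$.

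Doing this for all cells and classes gives $g=0$, $L_k=0$, and $\Theta\cR_0=0$. Moreover, $\Theta\cR_\cB$ vanishes on the probes.

\vspace{1mm}\noindent\emph{Step 5: The remaining entries.}
Now $\dot C_k=[F_k,\Theta]+h_k(S)$. Put $\mathbf h_a=(0,h_1(\lambda_a),\dots,h_K(\lambda_a))$. For a probe $a$, testing against $e_a-e_b$ and $e_a-e_{b'}$ in $\cR_0$ gives $\mathbf h_a=0$. Lemma~\ref{L:cells} shows that $\Theta\cR_\cB\subseteq\R^\cB$.

For $a\in\cB$, take the vector $w=w_t$ that restricts to $e_a$ on $\cB$. Testing against $x\in\cR_\cB$ and $w$ gives
\[
\sum_{b\in\cB}x_b(\Theta w)_b\bff_b+(\Theta x)_a\bff_a+x_a\mathbf h_a=0 .
\]
A nonzero $x$ with $x_a=0$ shows that $(\Theta w)_b=0$ for $b\in\cB\setminus\{a\}$. For general $x$ we then see that $\mathbf h_a$ is a multiple of $\bff_a$, hence zero, and that $(\Theta x)_a=\rho_ax_a$ with $\rho_a=-(\Theta w)_a$. Testing $x$ against itself gives $\sum_a\rho_ax_a^2\bff_a=0$. Thus $\Theta\cR_\cB=0$.

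The vectors $F_kx$, with $0\leq k\leq K$ and $x$ in $\cR_0$ or some $\cR_\cB$, span $\R^N$. Indeed, let $z$ be orthogonal to them. It vanishes on each cell because the $\bff_a$ are independent. It vanishes on each $\cI_i$ because both $z$ and $F_1z$ are constant there. This proves the injectivity in (a). For these $x$ and any $y\in\cR$, we have $0=x^\top[F_k,\Theta]y=(F_kx)^\top\Theta y$. Hence $\Theta\cR=0$, and the solution is trivial.

\vspace{1mm}\noindent\emph{Step 6: The diagonal.}
Goodness for $\cA_0$ implies goodness for $\cA$. Indeed, a solution for $\cA$ is trivial for $\cA_0$. For $j\in\cA$ it satisfies $[C_k\Theta e_j]_{\cA_0}=0$ for all $k\geq0$, so $\Theta e_j=0$.

Goodness for $\cA_0$ is a nonempty Zariski open condition on the linear space of tuples with $[S]_\cD=0$ and $\mathrm{tr}\,S=0$. If $\cA=\cDc$, then $\mathrm{tr}[S]_\cA=0$ already. Otherwise, pick $j\in\cA\setminus\cA_0$ and $j'\in\cDc\setminus\cA$, and take a good tuple with $S$ close to $e_je_{j'}^\top+e_{j'}e_j^\top$. A rotation in the $(j,j')$ plane preserves goodness for $\cA_0$, and a suitable angle gives $\mathrm{tr}[S]_\cA=0$. Rotations within $\cA$ and within $\cDc\setminus\cA$ preserve goodness for $\cA$ and can make the diagonal zero. This proves (a) and (b).

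\vspace{1mm}\noindent\emph{Step 7: Proof of (c).}
Allow $M$ and $h$ to be complex. By Chevalley's theorem, the complex parameters for which (c) holds form a constructible set defined over $\mathbb Q$. It thus suffices to prove (c) on a real open set. Take the tuple of Step 2 with $\epsilon=0$, and rotate $\R^{\cDc}$ to make the diagonal zero. Call this parameter $\theta_0$. Near $\theta_0$, we express $\R^{\cDc}$ in the eigenbasis of $S_k$. For a set of frequencies that meets every class, the subspace of $\R^{\cDc}$ supported on that set varies continuously.

Take two disjoint sets with three probes from each class, and pair their subspaces by the matrix in (c). The diagonal term $h(S_k)$ does not contribute. At $\theta_0$, the block for classes $(i,j)$ is the value of $M$ on these classes times a $2\times2$ matrix. The latter is the restriction of a $3\times3$ matrix of divided differences to vectors of zero sum. It is generically invertible, as $f(\lambda)=\lambda^4$ shows. The rank is therefore at least two for all $M\neq0$. By compactness of the unit sphere, this persists near $\theta_0$.

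Now let $M=0$ and $a\neq b$. Choose four disjoint sets that avoid $a,b$ and contain one probe per class. Use two of them to complete $e_a$, and the other two to complete $e_b$, to vectors in $\R^{\cDc}$. These vectors give a $2\times2$ minor equal to $h(\lambda_a)h(\lambda_b)$, which must vanish.
\end{proof}

\section{Proof of Theorem~\ref{T:main}}\label{A:main}
Enlarge $\cD$ and $\cD'$ so that they contain the same observed nodes, without changing the parameter spaces. Their sizes are now at most $2r$. Set aside $\cT\subseteq\cO\setminus\cD$ with $|\cT|=2r+2$, and put $\cO_1=\cO\setminus\cT$ and $\cA=\cO_1\setminus\cD$. The hypothesis gives $O\geq2cK^2r$, and it gives \eqref{e:size} for both models. Define
\begin{align*}
\cU&=\{z:[z]_{\cO_1}=0,\ S_1z=\dots=S_Kz\},\\
\cW&=\R^{\cO_1}\oplus\cU,
\end{align*}
and define $\cU',\cW'$ likewise. We have $\cU=\R^\cF\oplus\cU_1$, where $\cF=\cDc\setminus\cO_1$ and $\cU_1\subseteq\R^{\cD\cap\cH}$. In particular, $\cW$ contains $\R^\cO$ and $\R^{\cDc}$.

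\vspace{1mm}\noindent\emph{Step 1: Paths with constant data on $\cO_1$.}
Consider a smooth path near $\theta'$ along which all $[C_k']_{\cO_1}$ are constant. By Lemma~\ref{L:local}(b), its velocity is $\dot S_k'=[S_k',\Theta]+g(S_k')$ and $\dot C_k'=[C_k',\Theta]$, with $g$ affine. Taking traces gives $g(0)=0$. For $i\in\cO_1$ we have $[C_k'\Theta e_i]_\cA=0$ for all $k\geq0$, so $\Theta e_i=0$ by Lemma~\ref{L:local}(a).

The pair $(\Theta,g)$ is determined by $\dot S_1'$ and depends smoothly on the time $\tau$. Solving $\dot R=R\Theta$ with $R(0)=I$ gives
\begin{equation}\label{e:path}
C_k'(\tau)=R^\top C_k'(0)R,\quad S_k'(\tau)=\alpha(\tau)R^\top S_k'(0)R,
\end{equation}
where $\alpha(\tau)>0$ and the orthogonal matrix $R$ fixes $\R^{\cO_1}$.

\vspace{1mm}\noindent\emph{Step 2: Moving an observed node.}
Fix distinct $o,o'\in\cT$. Let $Q$ be a rotation of $\cU$, extended by the identity. Conjugation by $Q$ preserves every $S_k-S_1$. The tuple $(Q^\top S_kQ)$ therefore lies in the model if $Q^\top S_1Q$ has zero diagonal on $\cF$ and agrees with $S_1$ as a form on $\cU_1\times\R^\cD$.

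Map $Q$ to the triple consisting of the unit vector $Qe_o$, the form $Q^\top S_1Q$ on $\cU_1\times\R^\cD$, and its diagonal on $\cF\setminus\{o,o'\}$. This map is a submersion at the identity, for the following reasons.
\begin{itemize}
\item The generators $e_o\wedge y$ with $y\in\cU$ move the first component arbitrarily.
\item The generators $x\wedge y$ with $x\in\cU_1$ and $y\in\R^{\cT\setminus\{o\}}$ fix the first component. They change the block on $\cD$ by $-x[S_1y]_\cD^\top-[S_1y]_\cD x^\top$. Here $[S_1y]_\cD$ is arbitrary, since $[S_1]_{\cD,\cT\setminus\{o\}}$ has full row rank.
\item The generator $e_j\wedge e_{o'}$ with $j\in\cF\setminus\{o,o'\}$ fixes the first two components. In the third it changes only entry $j$, at the rate $\pm2(S_1)_{jo'}\neq0$.
\end{itemize}

Let $z\in\cU$ be a unit vector near $e_o$ with $z^\top S_1z=0$. Such vectors form a manifold, so we can join $e_o$ to $z$ by a short path in it. Choose $Q(\tau)$ so that $Q(\tau)e_o$ follows this path while the other two components stay fixed. The diagonal entry at $o$ is then zero. So is the one at $o'$, because the trace on $\cU$ is preserved. We obtain a path in the first model with constant data on $\cO_1$.

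\vspace{1mm}\noindent\emph{Step 3: The covariances agree on $\cW$.}
Lift this path by Lemma~\ref{L:lift} and apply \eqref{e:path}. The vector $z'=R(1)e_o$ lies in $\cU'$, because the networks along the lifted path have equal $o$-th columns. Equality of the observed covariances at the endpoints gives
\begin{equation}\label{e:match}
[C_k'z']_{\cO_1}=[C_kz]_{\cO_1},\qquad z'^\top C_k'z'=z^\top C_kz
\end{equation}
for $k=0,\dots,K$.

The quadratic form $z^\top S_1z$ on $\cU$ has rank at least three, already on $\R^\cT$, so it is irreducible. A homogeneous polynomial that vanishes at all our vectors $z$ is therefore a multiple of it. In particular, these vectors span $\cU$. By Lemma~\ref{L:local}(a), the first equation in \eqref{e:match} defines a linear map $\iota:\cU\to\cU'$. It is the identity on $\R^\cT$. Each form $(\iota z)^\top C_k'(\iota z)-z^\top C_kz$ is a multiple of $z^\top S_1z$ and vanishes on $\R^\cT$, so it is zero.

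The case $k=0$ shows that $\iota$ is an isometry. Exchanging the two models shows that it is onto. Extend $\iota$ by the identity on $\R^{\cO_1}$. We obtain a bijective isometry $\iota:\cW\to\cW'$ that fixes $\R^\cO$ and satisfies
\begin{equation}\label{e:iso}
(\iota x)^\top C_k'(\iota y)=x^\top C_ky,\qquad x,y\in\cW .
\end{equation}
Only open conditions were used. The same conclusion thus holds for all nearby pairs with equal data.

\vspace{1mm}\noindent\emph{Step 4: The eigenvectors agree.}
We claim that $N=N'$ and that, for each $k$, the map $\iota$ extends to an orthogonal $Q_k$ such that $Q_k^\top C_k'Q_k=C_k$. Under condition 1), $\cW=\R^N$ and $\cW'=\R^{N'}$, so $Q_k=\iota$ works. Assume condition 2).

Fix $k$ and a unit eigenvector $v'$ of $S_k'$. Vary $f_k'$ so that $C_k'$ becomes $C_k'+\tau v'v'^\top$, and lift this path to $\theta(\tau)$. The space $\cW'$ does not change. The maps $\iota(\tau)^{-1}$ of Step 3 are smooth in $\tau$, by \eqref{e:match} and Lemma~\ref{L:local}(a). Extend $\iota(\tau)^{-1}\iota(0)$ to a smooth orthogonal $Q(\tau)$ with $Q(0)=I$. Let $(\dot S_j,\dot C_j)$ be the derivative at zero of $(Q^\top S_j(\tau)Q,Q^\top C_j(\tau)Q)$.

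Since $Q$ fixes $\R^\cO$ and maps $\cU$ onto $\cU(\tau)$, all $\dot S_j-\dot S_1$ are supported on $\cD\times\cD$. By \eqref{e:iso}, the form $\dot C_j$ vanishes on $\cW$ for $j\neq k$. For $j=k$ it equals $ww^\top$, where $w=\iota^\top v'\in\cW$.

The $K-1\geq2$ networks with $j\neq k$ are distinct and generic in their own model. They satisfy \eqref{e:size} with $\cDc$ in place of $\cA$, because $N\geq2cK^2r$. By Lemma~\ref{L:local}(b),
\[
\dot S_j=[S_j,\Theta]+g(S_j),\qquad\dot C_j=[C_j,\Theta],\qquad j\neq k,
\]
with $g$ affine and $\Theta$ supported on $\cD\times\cD$. For $x\in\cW$ we get $[C_j\Theta x]_{\cDc}=0$, so $\Theta x=0$ by Lemma~\ref{L:local}(a). The matrix $M=\dot S_k-[S_k,\Theta]-g(S_k)$ is supported on $\cD\times\cD$. For some polynomial $h$,
\[
Df_k(S_k)[M]+h(S_k)=\dot C_k-[C_k,\Theta],
\]
and this form equals $ww^\top$ on $\cW$. Let $v_a$ be the unit eigenvectors of $S_k$, and let $\bar v_a$ be their projections onto $\cW$. Lemma~\ref{L:local}(c) shows that $ww^\top$ is a multiple of some $\bar v_a\bar v_a^\top$.

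The matrices $\bar v_a\bar v_a^\top$ are linearly independent. Indeed, a polynomial in $S_k$ whose block on $\cA$ vanishes is a commutator with $C_k$ by Lemma~\ref{L:local}(b), and is therefore zero. Both $\sum_a\bar v_a\bar v_a^\top$ and the sum of $ww^\top$ over an eigenbasis of $S_k'$ equal the identity on $\cW$. Every $a$ must then occur, so $N'\geq N$. By symmetry $N'=N$, and each $a$ occurs once, with $w=\pm\bar v_a$.

Let $Q_k$ map $v_a$ to the corresponding $\pm v'$. It extends $\iota$. The matrix $Q_k^\top C_k'Q_k$ is a polynomial in $S_k$ that agrees with $C_k$ on $\cW$, so it equals $C_k$.

\vspace{1mm}\noindent\emph{Step 5: The eigenvalues agree.}
The matrix $X_k=Q_k^\top S_k'Q_k$ commutes with $C_k$, so it is a polynomial in $S_k$. For $x\in\R^{\cDc}$, the vector $S_k'\iota x$ does not depend on $k$. Hence $X_k-X_1$ and $X_k^2-X_1^2$ lie in $\cL$.

Apply Lemma~\ref{L:local}(b) to the variations $(X_k,0)$ and $(X_k^2,0)$. Commutators with $S_k$ are orthogonal to polynomials in $S_k$. Thus $X_k=g(S_k)$ and $X_k^2=\tilde g(S_k)$, where $g$ and $\tilde g$ have degree at most two. Since $N>4$, we get $g^2=\tilde g$, so $g$ is affine. Taking traces gives $X_k=\alpha S_k$, and $\alpha\neq0$ because $S_k'\neq0$.

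Finally, for $x\in\R^{\cDc}$, neither $Q_kx=\iota x$ nor $Q_kS_1x=\alpha^{-1}S_k'\iota x$ depends on $k$. The vectors $x$ and $S_1x$ span $\R^N$ by Lemma~\ref{L:local}(a). All $Q_k$ therefore coincide, which proves \eqref{e:equiv}.\hfill$\square$

\section{Proof of Corollary~\ref{C:l0}}\label{A:cor}
Take $r=2s$. A minimizer $\theta'$ has $s'\leq s$ changes, whose supports define a second model. The two parameter spaces have dimensions $\binom N2+KN+s$ and $\binom N2+KN+s'$.

As in Step 1 of Appendix~\ref{A:main}, the kernel of $d\Phi$ at $\theta$ consists of the variations $([S_k,\Theta]+\alpha S_k,[C_k,\Theta])$, where $\Theta$ is supported on $\cH\times\cH$ and $\mathrm{diag}[S_1,\Theta]=0$. Their dimension depends only on $H$. The analogous variations lie in the generic kernel of $d\Phi'$. Hence the closures of the images satisfy $\dim\cX'\leq\dim\cX-(s-s')$. The data form a generic point of $\cX$ and lie in $\cX'$, so $\cX\subseteq\cX'$. Both varieties are irreducible, so $\cX=\cX'$ and $s'=s\geq1$.

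By generic smoothness, the critical values of $\Phi'$ lie in a proper subvariety of $\cX$ defined over $\mathbb Q$. Thus $\Phi'$ is a submersion at $\theta'$. The nearby pairs with equal data form a manifold whose projections to both parameter spaces are submersions. In almost all such pairs both members are generic, and Theorem~\ref{T:main} applies. Passing to the limit gives \eqref{e:equiv} for $(\theta,\theta')$. The limiting scale is nonzero because $s'\geq1$.\hfill$\square$

\section{Proof of Theorem~\ref{T:converse}}\label{A:converse}
It suffices to show that, at a generic $\theta$, the kernel of $d\Phi$ contains a vector for which $[\dot S_1]_\cO$ is not a multiple of $[S_1]_\cO$. Indeed, $\Phi$ has constant rank near $\theta$, and some ratio of two entries of $[S_1]_\cO$ has nonzero derivative along its fibers. An estimator is constant on each fiber. By Fubini's theorem, it is correct only on a null subset of this neighborhood. Countably many such neighborhoods cover the generic parameters.

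In particular, it suffices that $\theta\mapsto([S_1]_\cO,\Phi(\theta))$ have rank at least
\begin{equation}\label{e:target}
KO(O+1)/2+2
\end{equation}
at one point.

\vspace{1mm}\noindent\emph{A rank bound.}
Let $j\geq1$ and $\ell=\lfloor(O-r-1)/2\rfloor$. Let $H_1$ be an integer with $0\leq H_1\leq\min\{H-r-1,j\ell\}$. Divide $N_1=2\ell+H_1$ frequencies into $\ell$ cells, with $m=j+2$ and generic $\bff_a=(1,\lambda_a,f_{1a},\dots,f_{ja})$. Identify $\bigoplus_\cB\cR_\cB$ with $2\ell$ observed nodes and its orthogonal complement with $H_1$ hidden nodes, all outside $\cD$.

Add one observed and one hidden node outside $\cD$ as eigenvectors, with eigenvalues that cancel the traces of the two groups. Leave all other nodes isolated. Rotations within the two groups give an adjacency matrix $S$ with zero rows on $\cD$. Choose filters that interpolate the $f_{ka}$.

Consider $\dot S=[S,\Theta]$ and $\dot C_k=[C_k,\Theta]$, where $\Theta$ is skew-symmetric and supported on the $N_1$ frequencies. Suppose that all their observed blocks vanish. By Lemma~\ref{L:cells}, each block $[\Theta]_{\cB,\cB'}$ with $\cB\neq\cB'$ then lies in a space of dimension $(|\cB|-2)(|\cB'|-2)$. This is $2|\cB|+2|\cB'|-4$ conditions per pair, and $2(\ell-1)(\ell+H_1)$ in total. Requiring $\mathrm{diag}\,\dot S=0$ costs at most $N_1+2$ dimensions. Hence the derivative of $([S]_\cO,[C_1]_\cO,\dots,[C_j]_\cO)$ along these variations has rank
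\begin{equation}\label{e:rank}
\rho\geq O^2/2+OH_1-c_1r(O+H_1)
\end{equation}
for an absolute constant $c_1$. Below, $c_2$ is large in terms of $c_1$, and $c$ is large in terms of $c_2$.

\vspace{1mm}\noindent\emph{Part 1).}
Take $j=K$, $S_k=S$, and $H_1=\lceil H^*+c_2Kr\rceil$, which the hypotheses allow. Then $O+H_1\leq KO$, and \eqref{e:rank} gives $\rho\geq KO^2/2+(c_2-c_1)KrO$. This exceeds \eqref{e:target}.

\vspace{1mm}\noindent\emph{Part 2).}
Take $j=1$ and $H_1=\lceil H^*/K+c_2r\rceil$. Use the same $S$ and the same filter for all networks. The variations with $[\dot S]_\cO=0$ move $[C_1]_\cO$ in at least $\rho-\binom O2\geq OH_1-2c_1rO$ directions. They can be applied to each network separately. The common observed weights contribute at least $\binom O2-\binom r2$ further directions. The total rank is at least
\[
\tbinom O2-\tbinom r2+K(OH_1-2c_1rO),
\]
which exceeds \eqref{e:target}.

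\vspace{1mm}\noindent\emph{Part 3).}
We first show that $g\mapsto[g(S)]_\cO$ generically has rank at least $O+3$. For almost every orthonormal basis $(v_a)$, the matrices $[v_av_a^\top]_\cO$ span a space of dimension $\min\{N,\binom{O+1}2\}\geq O+3$, and their traces $\pi_a$ are distinct. Since $N\geq4$, the equations $\sum_a\lambda_a=\sum_a\pi_a\lambda_a=0$ have a solution with distinct $\lambda_a$. Rotations within $\cO$ and $\cH$ turn $\sum_a\lambda_av_av_a^\top$ into an adjacency matrix with the required rank.

Now let $S$ be generic. Impose the $O+1$ conditions $\mathrm{diag}[g(S)]_\cO=0$ and $\mathrm{tr}\,g(S)=0$. The image still has dimension at least two, so we can choose $[g(S)]_\cO$ not proportional to $[S]_\cO$. The hidden diagonal of $g(S)$ sums to zero. It can be canceled by $[S,\Theta]$ for some $\Theta$ supported on $\cH\times\cH$, because $\mathrm{diag}[S,e_i\wedge e_j]=2S_{ij}(e_j-e_i)$. The variation $\dot S=g(S)+[S,\Theta]$, $\dot C_k=[C_k,\Theta]$ is the required kernel vector.\hfill$\square$

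\begin{thebibliography}{16}
\bibitem{mateos} G. Mateos, S. Segarra, A. G. Marques, and A. Ribeiro, ``Connecting the dots: Identifying network structure via graph signal processing,'' \emph{IEEE Signal Process. Mag.}, vol. 36, no. 3, 2019.
\bibitem{marques} A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, ``Stationary graph processes and spectral estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 65, no. 22, 2017.
\bibitem{segarra} S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, ``Network topology inference from spectral templates,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 3, no. 3, 2017.
\bibitem{danaher} P. Danaher, P. Wang, and D. M. Witten, ``The joint graphical lasso for inverse covariance estimation across multiple classes,'' \emph{J. Roy. Statist. Soc. B}, vol. 76, no. 2, 2014.
\bibitem{navarro22} M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra, ``Joint inference of multiple graphs from matrix polynomials,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
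\bibitem{cpw} V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol. 40, no. 4, 2012.
\bibitem{buciulea} A. Buciulea, S. Rey, and A. G. Marques, ``Learning graphs from smooth and graph-stationary signals with hidden variables,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 8, 2022.
\bibitem{source} M. Navarro, S. Rey, A. Buciulea, A. G. Marques, and S. Segarra, ``Joint network topology inference in the presence of hidden nodes,'' arXiv preprint, June 2023.
\bibitem{rey} S. Rey, A. Buciulea, M. Navarro, S. Segarra, and A. G. Marques, ``Joint inference of multiple graphs with hidden variables from stationary graph signals,'' in \emph{Proc. IEEE ICASSP}, 2022.
\bibitem{decastro} Y. De Castro, T. Espinasse, and P. Rochet, ``Reconstructing undirected graphs from eigenspaces,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
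\bibitem{koiran} P. Koiran, ``On the uniqueness and computation of commuting extensions,'' arXiv:2401.01302, 2024.
\bibitem{abo} H. Abo and M. C. Brambilla, ``Secant varieties of Segre--Veronese varieties $\mathbb P^m\times\mathbb P^n$ embedded by $\mathcal O(1,2)$,'' \emph{Exp. Math.}, vol. 18, no. 3, 2009.
\bibitem{strassen} V. Strassen, ``Rank and optimal computation of generic tensors,'' \emph{Linear Algebra Appl.}, vol. 52--53, 1983.
\bibitem{connelly} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.
\bibitem{casarotti} A. Casarotti and M. Mella, ``From non-defectivity to identifiability,'' \emph{J. Eur. Math. Soc.}, vol. 25, 2023.
\bibitem{horn} A. Horn, ``Doubly stochastic matrices and the diagonal of a rotation matrix,'' \emph{Amer. J. Math.}, vol. 76, 1954.
\end{thebibliography}
\end{document}
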